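# A SHORT CONVERGENCE PROOF FOR STOCHASTIC MODEL REFERENCE ADAPTIVE SEARCH, AND A BOUNDARY CASE WHERE CONVERGENCE FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Fu, and Marcus stated a global convergence theorem for Stochastic Model Reference Adaptive Search (SMRAS) with exponential family sampling distributions. We give a short, self-contained proof of that theorem outside one boundary case, in which the limiting elite cutoff equals a critical level of the objective. We also show that in this case the printed statement can be false. The case does not arise on bounded continuous or finite solution spaces, or for objectives whose level sets have measure zero. The proof compares the weights of good and bad samples directly, using the inequalities of Markov and Chebyshev and the Borel–Cantelli lemma. Four of the original hypotheses are not needed, including the lower bound on the growth factor of the sample size.

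**Keywords:** stochastic optimization, global optimization, model reference adaptive search, Laplace principle.

## 1. Introduction

In simulation optimization, the objective function is seen only through noisy observations. Model-based methods handle such problems by sampling candidate solutions from a parameterized distribution and refitting it to the most promising ones. Examples are the cross-entropy method [13] and Model Reference Adaptive Search [8]. Hu, Fu, and Marcus [9] extended the latter to noisy objectives. Their main result, Theorem 1 of [9], says that under the sampling distributions of SMRAS the mean of the sufficient statistic converges with probability one (w.p.1) to its value at the optimizer.

The proof in [9] introduces idealized reference distributions, shows that they concentrate at the optimizer, and then shows that their empirical versions track them. The tracking step and an exponential rate for the thresholds are deferred to the book [2]. Tracking is delicate because noisy values are raised to the $k$th power at iteration $k$. Later analyses based on stochastic approximation [10], [14] concern different update rules. For smooth noise-free objectives, Dragomir, Portier, and Priser [4] analyze a similar importance-weighted average, again by comparison with an idealized distribution. We know of no shorter proof for SMRAS itself than that of [9] and [2].

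Our observation is that tracking is unnecessary. Once all estimation errors are below a small constant, the estimates of nearly optimal samples exceed those of clearly suboptimal samples by a fixed margin. The $k$th power turns this margin into an exponential advantage, against which the importance weights cost only a factor of order $k^2$. This removes the idealized distributions, the rate for the thresholds, Assumptions L3, A4, and A6 of [9], and the condition $\alpha>(\varphi S^*)^2$.

The ingredients are classical. Splitting an exponentially weighted average into near and far parts is the usual proof of the Laplace principle [12], [11]; see [6] for a quantitative form. It is applied to the idealized distributions in [9, Lemma 3.2], and we apply it to the noisy empirical weights. Bounding importance weights through a mixture is the defensive sampling idea of [7]. Controlling noise by growing averages is standard in random search [3], [15]. Our Lemmas 2.1 and 3.1 reprove Lemmas 2.1 and 3.1 of [9], the first with a uniform error bound that shortens the argument.

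We do not prove Theorem 1 of [9] word for word, because it is false as printed. Its Assumption A1 confines the points whose *true* values pass the elite cutoff, whereas the algorithm uses the points whose *estimated* values pass it. The difference can matter only when the limiting cutoff equals a critical level, defined in (3). We prove convergence outside this event, and we give an example on it that satisfies every hypothesis of [9] and fails to converge. Our comments concern the statement and outline in [9]; we have not examined the deferred argument in [2].

Section 2 describes the algorithm, Section 3 proves convergence, Section 4 gives the example, and Section 5 concludes.

## 2. The Stochastic Model Reference Adaptive Search Method

Let $\mathbb X\subseteq\Re^n$ carry Lebesgue measure (the continuous case) or counting measure (the discrete case), denoted by $\nu$. The measurable objective $J:\mathbb X\to\Re$ has a unique maximizer $x^*$, and $J^*:=J(x^*)$. Sets such as $\{J\ge t\}$ are subsets of $\mathbb X$. At any $x$ we can draw i.i.d. observations $\mathcal J_1(x),\mathcal J_2(x),\ldots$ with mean $J(x)$. Assumptions keep the labels they have in [9].

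**Assumption L1.** For each $\eta>0$ and all sufficiently large $M$,
$$\sup_{x\in\mathbb X}P\Big(\Big|\frac1M\sum_{i=1}^M\mathcal J_i(x)-J(x)\Big|\ge\eta\Big)\le\phi(M,\eta),$$
where $\phi$ decreases strictly to zero in $M$ and is non-increasing in $\eta$.

### 2.1. Algorithm Description

The inputs are:

- a family of densities $\{f(\cdot,\theta),\theta\in\Theta\}$ with respect to $\nu$, and a parameter $\theta_0$ with $f(\cdot,\theta_0)>0$;
- constants $\alpha>1$, $\varepsilon>0$, and $\lambda\in(0,1)$;
- an initial sample size $N_0>1$ and observation counts $\{M_k\}$;
- a strictly increasing function $S:\Re\to(0,\infty)$.

Iteration $k=0,1,\ldots$ has four steps.

1. Draw i.i.d. candidates $X_k^1,\ldots,X_k^{N_k}$ from $\mathbf f_k:=(1-\lambda)f(\cdot,\theta_k)+\lambda f(\cdot,\theta_0)$.

2. Estimate $J$ at each candidate $x$ by the average $\bar{\mathcal J}_k(x)$ of $M_k$ new observations.

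3. If $k=0$, or if some candidate satisfies $\bar{\mathcal J}_k(x)\ge\bar\gamma_{k-1}+\varepsilon$, call the iteration a *success*. A sample quantile rule then selects a candidate $X_k^*$, which for $k\ge1$ satisfies this inequality. Set $\bar\gamma_k=\bar{\mathcal J}_k(X_k^*)$ and $N_{k+1}=N_k$.

   Otherwise keep $X_k^*=X_{k-1}^*$, let $\bar\gamma_k$ be the average of $M_k$ new observations at this point, and set $N_{k+1}=\lceil\alpha N_k\rceil$.

4. With $\chi(y,\gamma):=\min\{1,\max\{0,(y-\gamma+\varepsilon)/\varepsilon\}\}$, form the weights
$$w_k^i:=\frac{[S(\bar{\mathcal J}_k(X_k^i))]^k\,\chi(\bar{\mathcal J}_k(X_k^i),\bar\gamma_k)}{N_k\,\mathbf f_k(X_k^i)},\qquad W_k:=\sum_{i=1}^{N_k}w_k^i. \tag{1}$$
If $W_k>0$, let $\theta_{k+1}$ maximize $\sum_iw_k^i\ln f(X_k^i,\theta)$ over $\Theta$. Otherwise set $\theta_{k+1}=\theta_k$.

Successes are Steps 3a and 3b of [9], and the other iterations are Step 3c. The details of the quantile rule play no role below. A candidate is *elite* if its weight is positive, that is, if its estimate exceeds $\bar\gamma_k-\varepsilon$. We write $\mathcal F_k$ for the history before iteration $k$.

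**Assumption L2.** $M_k$ is non-decreasing and tends to infinity. For each $\eta>0$ there is $q\in(0,1)$ such that $\alpha^{2k}\phi(M_{k-1},\eta)\le q^k$ for all large $k$.

### 2.2. Estimation Errors and Thresholds

Let $e_k$ be the largest absolute error among the at most $N_k+1$ averages computed at iteration $k$. In both branches of Step 3,
$$|\bar\gamma_k-J(X_k^*)|\le e_k. \tag{2}$$

**Lemma 2.1.** *Under L1 and L2, w.p.1, $e_k\to0$ and there are finitely many successes. Hence $J(X_k^*)$ is eventually equal to a random constant $\gamma$, $\bar\gamma_k\to\gamma$, and $\inf_kN_k/\alpha^k>0$.*

*Proof.* Since $N_{k+1}\le\alpha N_k+1$, we have $N_k+1\le C\alpha^k$ for a deterministic $C$. Fix $\eta>0$. Conditioning on the evaluation points, L1 and a union bound give $P(e_k\ge\eta)\le C\alpha^k\phi(M_k,\eta)$ for large $k$. This is summable by L2, so $e_k\to0$ w.p.1 by the Borel–Cantelli lemma.

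By (2), a success at a late iteration raises $J(X_k^*)$ by at least $\varepsilon-e_k-e_{k-1}\ge\varepsilon/2$. Other iterations leave it unchanged. As $J\le J^*$, there are finitely many successes. After the last one, $X_k^*$ is constant and $N_{k+1}\ge\alpha N_k$. $\square$

## 3. Convergence Analysis

**Definition 1.** The sampling densities form a *natural exponential family* if
$$f(x,\theta)=\exp\{\theta^T\Gamma(x)-K(\theta)\}\,\ell(x),\qquad\theta\in\Theta\subseteq\Re^m,$$
where $K(\theta)=\ln\int_{\mathbb X}e^{\theta^T\Gamma}\ell\,d\nu$ is finite. In the continuous case, $\Gamma:\Re^n\to\Re^m$ is required to be continuous.

We work with such a family and use the following assumptions of [9].

**A1.** There is a compact set $\Pi$ such that, w.p.1, $\{J\ge J(X_k^*)-\varepsilon\}\subseteq\Pi$ for all large $k$.

**A2.** $\nu\{J\ge t\}>0$ for every $t<J^*$.

**A3.** $\sup\{J(x):x\in\mathbb X,\ \|x-x^*\|>r\}<J^*$ for every $r>0$.

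**A5.** The maximizer in Step 4 is always an interior point of $\Theta$.

**A7.** $f(\cdot,\theta_0)>0$ on $\mathbb X$, and $f_*:=\inf_{\Pi\cap\mathbb X}f(\cdot,\theta_0)>0$.

Write $\Pi_0:=\Pi\cap\mathbb X$ and $D(x):=\|\Gamma(x)-\Gamma(x^*)\|$. Since $J(X_k^*)\le J^*$, A1 gives $\{J\ge J^*-\varepsilon\}\subseteq\Pi_0$. By A7, $\nu(\Pi_0)\le1/f_*$, so $\Pi_0$ is finite in the discrete case. In both cases, therefore, the restriction of $D$ to $\Pi_0$ is bounded, integrable, and continuous at $x^*$. Define the *critical level*
$$J_c:=\inf\Big\{t\in\Re:\ \int_{\{J\ge t\}}D\,d\nu<\infty\Big\}\in[-\infty,\,J^*-\varepsilon]. \tag{3}$$

The first lemma identifies the updated mean as a weighted average.

**Lemma 3.1.** *Under A5, if $W_k>0$, then $E_{\theta_{k+1}}[\Gamma(X)]=W_k^{-1}\sum_iw_k^i\Gamma(X_k^i)$.*

*Proof.* Up to a constant, Step 4 maximizes $\theta^T\sum_iw_k^i\Gamma(X_k^i)-W_kK(\theta)$. In the interior of the set where it is finite, $K$ is differentiable with $\nabla K(\theta)=E_\theta[\Gamma(X)]$; this is a standard fact [1, Chapter 2]. Set the gradient to zero. $\square$

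The second lemma gives two crude bounds on the importance sampling averages
$$Y_k(h):=\frac1{N_k}\sum_{i=1}^{N_k}\frac{h(X_k^i)}{\mathbf f_k(X_k^i)}.$$

**Lemma 3.2.** *Assume L1, L2, and A7. Fix a $\nu$-integrable $h\ge0$ and a set $G\subseteq\Pi_0$ with $\nu(G)>0$. Then, w.p.1, for all large $k$,*
$$Y_k(h)\le k^2\qquad\text{and}\qquad Y_k(I_G)\ge\nu(G)/2.$$

*Proof.* Given $\mathcal F_k$, $Y_k(h)$ is an average of $N_k$ i.i.d. terms with mean $\int h\,d\nu$. Markov's inequality gives $P(Y_k(h)>k^2)\le k^{-2}\int h\,d\nu$.

For $h=I_G$, each term has conditional second moment $\int_G\mathbf f_k^{-1}d\nu\le\nu(G)/(\lambda f_*)$. Since $N_k$ is $\mathcal F_k$-measurable, Chebyshev's inequality gives
$$P\big(Y_k(I_G)<\nu(G)/2,\ N_k\ge k^2\big)\le\frac4{\lambda f_*\nu(G)k^2}.$$
Both bounds are summable, and $N_k\ge k^2$ eventually by Lemma 2.1. Apply the Borel–Cantelli lemma. $\square$

**Theorem 1.** *Assume L1, L2, A1–A3, A5, and A7, and let $\alpha>1$ be arbitrary. Then $\gamma-\varepsilon\ge J_c$ w.p.1, and*
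$$\lim_{k\to\infty}E_{\theta_k}[\Gamma(X)]=\Gamma(x^*) \tag{4}$$
*holds at almost every sample path on which*

*(a) $\gamma-\varepsilon\ne J_c$, or*

*(b) the elite candidates of all sufficiently late iterations lie in $\Pi$.*

*In particular, (4) holds w.p.1 if $\nu\{J=J_c+\varepsilon\}=0$.*

**Remark 1.** Under the assumptions of the theorem, each of the following gives (4) w.p.1.

- $\mathbb X$ is bounded (continuous case) or finite (discrete case), or merely every set $\{J\ge t\}$ is. Then $J_c=-\infty$.
- Every level set $\{J=t\}$ has measure zero.
- $\varepsilon$ avoids a countable set determined by $J$ and $\Gamma$. Indeed, only countably many level sets have positive measure.
- The inclusion in A1 holds with some $\varepsilon'>\varepsilon$ in place of $\varepsilon$. Then $\gamma-\varepsilon>\gamma-\varepsilon'\ge J_c$.
- The observations are exact. Then A1 implies (b).

**Remark 2.** In [9], A1 is explained as requiring that the search eventually stay in a compact set. If it is read in this way, as including (b), then Theorem 1 gives the conclusion of [9] with no exception.

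*Proof of Theorem 1.* Fix a set $B\subseteq\mathbb X$ with $\int_BD\,d\nu<\infty$. We first show that (4) holds at almost every path on which the elite candidates eventually lie in $B$.

Let $\eta>0$. By A3 and the continuity of $D$ at $x^*$ within $\Pi_0$, there is $\delta\in(0,\varepsilon/4]$ such that $D\le\eta$ on $\{J\ge J^*-4\delta\}$. Put
$$G:=\{J\ge J^*-\delta\},\qquad a:=S(J^*-3\delta),\qquad b:=S(J^*-2\delta).$$
Then $0<a<b$, $G\subseteq\Pi_0$, and $\nu(G)>0$ by A2. Take $k$ so large that $e_k\le\delta$, the elite candidates lie in $B$, and the bounds of Lemma 3.2 hold for $G$ and $h=DI_B$.

A candidate in $G$ has an estimate of at least $J^*-2\delta$, while $\bar\gamma_k\le J^*+\delta$ by (2). Its factor $\chi$ in (1) is therefore at least $1-3\delta/\varepsilon\ge1/4$. Hence
$$W_k\ge\tfrac14\,b^k\,Y_k(I_G)\ge\tfrac18\,\nu(G)\,b^k>0. \tag{5}$$

A candidate with $D>\eta$ has an estimate of at most $J^*-3\delta$, and it has weight zero unless it lies in $B$. Hence
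$$\sum_iw_k^iD(X_k^i)\le\eta W_k+a^k\,Y_k(DI_B)\le\eta W_k+k^2a^k. \tag{6}$$

By Lemma 3.1, (5), and (6),
$$\big\|E_{\theta_{k+1}}[\Gamma(X)]-\Gamma(x^*)\big\|\le\eta+\frac{8k^2}{\nu(G)}\Big(\frac ab\Big)^k.$$
The last term tends to zero. Letting $\eta\downarrow0$ along a sequence proves the claim.

Taking $B=\Pi_0$ proves (b). For (a), A1 gives $\{J\ge\gamma-\varepsilon\}\subseteq\Pi_0$, so $\gamma-\varepsilon\ge J_c$. If the inequality is strict, choose a rational $t$ with $J_c<t<\gamma-\varepsilon$. An elite candidate $x$ satisfies $J(x)>\bar\gamma_k-\varepsilon-e_k$, and this bound tends to $\gamma-\varepsilon$. So the elite candidates eventually lie in $B=\{J\ge t\}$. The claim, applied to these countably many sets, proves (a).

Finally, $\gamma$ is the value of $J$ at some candidate, and w.p.1 no candidate falls in a given $\nu$-null set. Thus (a) holds w.p.1 when $\nu\{J=J_c+\varepsilon\}=0$. $\square$

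**Corollary 1 (Normal and product families).** *Suppose that the assumptions of Theorem 1 hold, together with one of the conditions in Remark 1. If $f(\cdot,\theta_k)$ is the normal density with mean $\mu_k$ and covariance $\Sigma_k$, then $\mu_k\to x^*$ and $\Sigma_k\to0$ w.p.1. If $\Gamma(x)=x$, then $E_{\theta_k}[X]\to x^*$ w.p.1.*

*Proof.* For the normal family, $\Gamma(x)$ lists the coordinates $x_i$ and the products $x_ix_j$. So (4) says that $\mu_k\to x^*$ and $\Sigma_k+\mu_k\mu_k^T\to x^*(x^*)^T$. The second statement is (4) itself. $\square$

## 4. An Example in the Boundary Case

This section is not needed for Theorem 1. It shows that the event $\gamma-\varepsilon=J_c$ cannot be covered in general, even with the remaining hypotheses of [9], which are as follows.

- **A4.** For each $z\le J^*$ there are $\Delta_k,L_k>0$ such that $|S(\bar z)^k/S(z)^k-1|\le L_k|\bar z-z|$ whenever $|\bar z-z|<\Delta_k$.
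- **A6.** $\sup_{\theta\in\Theta}\|e^{\theta^T\Gamma(x)}\Gamma(x)\ell(x)\|$ is $\nu$-integrable.
- **L3.** For each $\zeta>0$ there is $q\in(0,1)$ such that, for all large $k$,
$$\alpha^k\phi\big(M_k,\min\{\Delta_k,\ \zeta\alpha^{-k/2},\ \zeta\alpha^{-k/2}/L_k\}\big)\le q^k.$$
- **Growth condition.** $\alpha>(\varphi S^*)^2$, where $S^*=S(J^*)$ and $\varphi>0$ satisfies $\nu\{S(J)\ge1/\varphi\}>0$.

The idea is to place infinitely many points just below the elite cutoff. Noise occasionally lifts a very remote one above it, and its importance weight then dominates the update.

Let $\mathbb X=\mathbb Z$ and
$$J(0)=0,\qquad J(x)=-1-1/x\quad(x\ge1),\qquad J(x)=-3\quad(x\le-1).$$
Observations are exact for $x\le0$ and have additive standard normal noise for $x\ge1$. Take $\varepsilon=1$, $S(z)=2^z$, $\alpha=100$, and $M_k=400^k$. The sampling family is given by
$$\ell(x)=\frac1{1+x^2},\qquad\Gamma(x)=(1,g(x))^T,\qquad g(x)=\frac x{1+|x|},$$
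with $\Theta=\{(u,v):u<-|v|\}$ and $\theta_0=(-1,0)$. The other inputs are arbitrary. The density $f(x,\theta)\propto e^{vg(x)}\ell(x)$ depends only on $v$. The constant coordinate of $\Gamma$, which Definition 1 of [9] permits, serves only to satisfy A6.

**Proposition 4.1.** *This instance satisfies L1–L3, A1–A7, and the growth condition, but (4) fails w.p.1.*

*Proof.* We use Lévy's extension of the Borel–Cantelli lemma [5, Section 4.3]: if $A_k\in\mathcal F_{k+1}$ and $\sum_kP(A_k\mid\mathcal F_k)=\infty$ w.p.1, then w.p.1 infinitely many $A_k$ occur. Put $p:=\lambda f(0,\theta_0)$, so that $\mathbf f_k(x)\ge p/(1+x^2)$.

*The hypotheses hold.* L1 and L2 hold with $\phi(M,\eta)=2e^{-M\eta^2/2}$. A4 holds with $\Delta_k=1/k$ and $L_k=2k$ for $k\ge1$. For large $k$, the left side of L3 is then $2\cdot100^k\exp(-\zeta^24^k/(8k^2))$, so L3 holds. The growth condition holds with $\varphi=S^*=1$. A2 and A3 are clear, and A6 holds because $\theta^T\Gamma(x)<0$ on $\Theta$.

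The map $v\mapsto E_\theta[g(X)]$ is a continuous increasing bijection from $\Re$ onto $(-1,1)$ that vanishes at $0$. Every weighted average of values of $g$ lies in $(-1,1)$. So the concave problem in Step 4 has a maximizer, and A5 holds because $\Theta$ is open.

At each iteration, the point $0$ is sampled with conditional probability at least $p$, so it is sampled infinitely often. If $\gamma<-1$, then $\bar\gamma_{k-1}+1<0$ for large $k$, and each such sample causes a success. This contradicts Lemma 2.1. Since $J<-1$ away from $0$, we conclude that $X_k^*=0$ and $\bar\gamma_k=0$ for all large $k$. Thus A1 and A7 hold with $\Pi=\{0\}$. Note that $\gamma-\varepsilon=-1=J_c$.

*Convergence fails.* Let $A_k$ be the event that some candidate $x\ge80^k$ at iteration $k$ has $\bar{\mathcal J}_k(x)\ge J(x)+2\cdot20^{-k}$. Given $\mathcal F_k$, each candidate is at least $80^k$ with probability at least $p\,80^{-k}$. The estimate at such a candidate has standard deviation $20^{-k}$. So, with $Z$ standard normal,
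$$P(A_k\mid\mathcal F_k)\ge(1-e^{-p})\,P(Z\ge2)\qquad\text{whenever }N_k\ge80^k.$$
By Lemma 2.1, $N_k\ge80^k$ for all large $k$. Hence w.p.1 infinitely many $A_k$ occur.

Suppose that (4) holds on such a path, and write $\theta_k=(u_k,v_k)$. Then $v_k\to0$, so for large $k$ we have $\mathbf f_k(x)\le2f(x,\theta_0)\le2/x^2$ for all $x\ge1$. When $k$ is large and $A_k$ occurs, the corresponding candidate has an estimate of at least $-1+20^{-k}$. Since $N_k\le C\,100^k$, its weight (1) is at least
$$\frac{2^{-k}\cdot20^{-k}\cdot6400^k}{2N_k}\ge\frac{1.6^k}{2C}.$$
The candidates at $0$ have total weight at most $1/p$, and negative candidates have weight zero. So the share of the weight on $\{x\ge1\}$, where $g\ge1/2$, tends to one along these $k$. Lemma 3.1 gives $\limsup_kE_{\theta_k}[g(X)]\ge1/2$, whereas $g(x^*)=0$. This contradicts (4). $\square$

## 5. Conclusions and Future Research

Under L1, L2, A1–A3, A5, and A7, SMRAS converges for every $\alpha>1$, except possibly when the limiting elite cutoff equals the critical level. The proof needs only the lower bound (5) on the total weight and the upper bound (6) on the contribution of poor samples. The exception cannot be removed under the hypotheses printed in [9], but any positive margin in A1 removes it.

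We have not determined which boundary instances converge, beyond case (b) of Theorem 1. Another open direction is to let $\delta$ decrease with $k$ in (5) and (6), which may give convergence rates under local growth conditions on $J$.

## REFERENCES

[1] L. D. Brown, *Fundamentals of Statistical Exponential Families*, Institute of Mathematical Statistics, Hayward, CA, 1986.

[2] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, *Simulation-based Algorithms for Markov Decision Processes*, Springer, London, 2007.

[3] L. P. Devroye, *On the convergence of statistical search*, IEEE Transactions on Systems, Man, and Cybernetics, 6 (1976), pp. 46–56.

[4] R.-A. Dragomir, F. Portier, and V. Priser, *Importance sampling optimization with Laplace principle*, arXiv:2604.02882, 2026.

[5] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[6] M. Fornasier, T. Klock, and K. Riedl, *Consensus-based optimization methods converge globally*, SIAM Journal on Optimization, 34 (2024), pp. 2973–3004.

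[7] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics, 37 (1995), pp. 185–194.

[8] J. Hu, M. C. Fu, and S. I. Marcus, *A model reference adaptive search method for global optimization*, Operations Research, 55 (2007), pp. 549–568.

[9] J. Hu, M. C. Fu, and S. I. Marcus, *A model reference adaptive search method for stochastic global optimization*, Communications in Information and Systems, 8 (2008), pp. 245–276.

[10] J. Hu and P. Hu, *Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization*, Naval Research Logistics, 58 (2011), pp. 457–477.

[11] C.-R. Hwang, *Laplace's method revisited: weak convergence of probability measures*, Annals of Probability, 8 (1980), pp. 1177–1182.

[12] M. Pincus, *A closed form solution of certain programming problems*, Operations Research, 16 (1968), pp. 690–694.

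[13] R. Y. Rubinstein and D. P. Kroese, *The Cross-Entropy Method*, Springer, New York, 2004.

[14] E. Zhou and J. Hu, *Gradient-based adaptive stochastic search for non-differentiable optimization*, arXiv:1301.1333, 2013.

[15] Z. Zhou and X. Jiang, *Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence*, arXiv:2609.04636, 2026.
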